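\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1. }}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\w}{\mathsf w}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[A sharp growth gap for ROT]{A sharp growth gap for uniform regularity in regularised optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider quadratic optimal transport in dimension $d\geq2$ with a convex, superlinear $C^3$-regularisation $h$ whose derivative is concave and vanishes at $0$. When $h$ is a power, Gvalani and Koch proved an interior Lipschitz estimate for the associated transport-like map, uniform in the regularisation parameter. We determine how far $h$ may deviate from a power. Suppose that $z^{p-2}\lesssim h''(z)\lesssim z^{q-2}$ for large $z$, where $1\leq p\leq q\leq 2$, that the marginals have positive $C^{0,\alpha}$-densities on compact supports, $0<\alpha<1$, and that the unregularised map is a $C^1$-diffeomorphism. The estimate holds for all such regularisations and marginals if and only if
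\[
q-p\leq \frac{\alpha}{d}\bigl(2+(d-2)(p-1)\bigr).
\]
Beyond this threshold we construct a smooth regularisation for which the Lipschitz constants blow up polynomially along a sequence of parameters, although the unregularised map is the identity. For $d\geq3$, blow-up can occur even with an affine density.

The main tool for the estimate is a reflection argument. Without any growth condition, it shows that the map is uniformly Lipschitz in the interior above the scale $\ell^{1+\alpha}$, where $\ell$ is the length-scale of the regularisation. The exponent $1+\alpha$ is optimal.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the behaviour as $\e\to0$ of the regularised optimal transport problem
\begin{equation}\label{problem}
\min_{\pi\in\Pi(\lambda,\mu)}\int|x-y|^2\dd\pi+\e^2\int h\Bigl(\frac{\mathrm d\pi}{\mathrm dP}\Bigr)\dd P,\qquad P=\lambda\otimes\mu. \tag{ROT}
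\end{equation}
Here $\lambda,\mu$ are probability measures on $\R^d$, $\Pi(\lambda,\mu)$ is the set of their couplings and $\e\in(0,1]$. We take $d\geq2$ throughout and work with the following regularisations.

\begin{assumption}\label{ass:h}
$h\in C^1([0,\infty))\cap C^3((0,\infty))$ satisfies $h'(0)=0$ and $h'(z)\to\infty$ as $z\to\infty$. Moreover, $h''$ is positive and non-increasing.
\end{assumption}

The model cases are $h_p(z)=(z^p-1)/(p-1)$ with $p\in(1,2]$. The condition $h'(0)=0$ allows minimisers to be sparse, while the monotonicity of $h''$ is what separates $p\leq2$ from $p>2$. The minimiser $\pi_\e$ of \eqref{problem} is described by dual potentials $(f_\e,g_\e)$, and these define a transport-like map $T_\e$:
\begin{equation}\label{eq:defT}
\frac{\mathrm d\pi_\e}{\mathrm dP}=(h')^{-1}\Bigl(\frac{(f_\e(x)+g_\e(y)-|x-y|^2)_+}{\e^2}\Bigr),\qquad T_\e(x)\coloneqq x-\frac12\nabla f_\e(x).
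\end{equation}
Under Assumption \ref{ass:h}, $T_\e$ is the gradient of a convex function, see Section \ref{sec:qualitative}. We ask when it inherits the Lipschitz regularity of the unregularised optimal map $T$, uniformly in $\e$. Our marginals are as follows.

\begin{assumption}\label{ass:data}
$\lambda,\mu$ have compact supports, with interiors $\Omega,\Omega'$. On the supports their densities are $C^{0,\alpha}$ and bounded away from $0$. The map $T$ is a $C^1$-diffeomorphism from $\Omega$ onto $\Omega'$.
\end{assumption}

For $h=h_p$ with $p\in(1,2]$, and for the entropy, Gvalani and Koch \cite[Theorem 3]{GK} showed that $\nabla T_\e$ is locally bounded in $\Omega$, uniformly in $\e$, provided $T$ is bi-$C^{1,\alpha}$. This bound is the input for the sharp sparsity and strong convexity results of \cite{GGK}. It has since been extended to the boundary, by Gonz\'alez-Sanz and Nutz \cite{GN1} for $p=2$ and by Cheng, Koch and Xiao \cite{CKX} for the same regularisations as in \cite{GK}. Convergence of the Hessians for $p=2$ is studied in \cite{GN2}.

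Several results on the plan, by contrast, do not require $h$ to be a power. The local support bounds of \cite[Theorem 6]{GK} hold for general convex, superlinear $h$ with $h'(0)=0$. They involve the length-scale $\ell=\ell(\e)$, which we normalise by
\begin{equation}\label{eq:ell}
2\ell^2=\e^2h'(\ell^{-d}).
\end{equation}
Note that $\ell$ decreases to $0$ with $\e$. In similar generality, Yang \cite{Yang} proved that the support has volume of order $\ell^d$ and, for convex supports, characterised the regularisations for which the rescaled plans converge. We are not aware of a uniform Lipschitz estimate for general $h$, or of a counterexample to one under Assumptions \ref{ass:h} and \ref{ass:data}.

We measure the distance of $h$ from a power by a $(p,q)$-growth condition.

\begin{assumption}\label{ass:pq}
There is $\Lambda\geq1$ such that $\Lambda^{-1}z^{p-2}\leq h''(z)\leq\Lambda z^{q-2}$ for all $z\geq1$.
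\end{assumption}

Our two main results identify the admissible gap $q-p$ exactly.

\begin{theorem}\label{thm:main}
Let $d\geq2$, $\alpha\in(0,1)$ and $1\leq p\leq q\leq2$ satisfy
\begin{equation}\label{eq:gap}
q-p\leq\frac\alpha d\bigl(2+(d-2)(p-1)\bigr).
\end{equation}
Suppose Assumptions \ref{ass:h}, \ref{ass:data} and \ref{ass:pq} hold. Then for every $\omega\Subset\Omega$ there is $C>0$ such that
\[
\esssup_{x\in\omega}|\nabla T_\e(x)|\leq C\qquad\text{for all }\e\in(0,1].
\]
For sufficiently small $\e$, also $\nabla T_\e\geq C^{-1}\Id$ almost everywhere in $\omega$.
\end{theorem}

\begin{theorem}\label{thm:example}
Let $d\geq2$, $\alpha\in(0,1]$ and $1\leq p\leq q\leq2$ be such that \eqref{eq:gap} fails. Let $\lambda=\mu$ be the measure on the unit ball with density
\begin{equation}\label{eq:density}
\varrho(x)=|B_1|^{-1}\Bigl(1+\frac12\operatorname{sgn}(x_1)|x_1|^\alpha\Bigr),
\end{equation}
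so that $T$ is the identity. There is $h$ satisfying Assumptions \ref{ass:h} and \ref{ass:pq}, with $t\mapsto(h')^{-1}(t_+)$ in $C^\infty(\R)$, for which the following holds. For every $\bar\alpha>\alpha$ there are $\beta>0$, $\e_n\to0$ and points $x_n,x_n'\to0$ such that
\[
\frac{|T_{\e_n}(x_n)-T_{\e_n}(x_n')|}{|x_n-x_n'|}\geq\e_n^{-\beta}\qquad\text{and}\qquad|x_n-x_n'|\geq\ell(\e_n)^{1+\bar\alpha}.
\]
\end{theorem}

In this example every $T_\e$ is the gradient of a smooth convex function. The obstruction is therefore different from the lack of smoothness of $(h')^{-1}$ which is discussed in \cite{GK} for $p>2$. For $\alpha=1$ the density \eqref{eq:density} is affine, and \eqref{eq:gap} fails for $p=1$, $q>1+2/d$. Thus in dimensions $d\geq3$ smoothness of the marginals does not prevent blow-up.

Gap bounds are familiar from variational integrals with $(p,q)$-growth \cite{Mar}, where $C^{0,\alpha}$-coefficients lead to the condition $q/p\leq1+\alpha/d$, see \cite{ELM}. For $d=2$, \eqref{eq:gap} reads $q\leq p+\alpha$, as for bounded minimisers of double phase integrals \cite{CM}. We use no results from that theory.

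\begin{remark}
Theorem \ref{thm:main} requires no bound on $h'''$ at infinity. For $p=q\in(1,2]$ it contains the Lipschitz estimate of \cite{GK}, although we do not track how $C$ depends on the data. The case $p=1$ includes $(1+z)\log(1+z)-z$, but not the entropy $z\log z$, which violates Assumption \ref{ass:h}. For Lipschitz densities, Theorem \ref{thm:main} with $\alpha$ close to $1$ and Theorem \ref{thm:example} with $\alpha=1$ leave only the case of equality in \eqref{eq:gap} undecided.
\end{remark}

We briefly describe the mechanism behind the example. The maximum of $\mathrm d\pi_\e/\mathrm dP(x,\cdot)$ is of order $\ell^{-d}$ and varies with the density of the marginals at $x$. If $h''$ drops abruptly at some level, the potential stops increasing once this maximum reaches that level, and the remaining mass concentrates near the diagonal. After linearisation one finds a nonlocal obstacle problem whose solution has a corner on the free boundary. Across this corner $T_\e$ changes by about $\ell^{1+\alpha}$. Condition \eqref{eq:gap} says that the corner is always rounded off over a distance of at least this size.

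The proof of Theorem \ref{thm:main} follows \cite{GK} in separating large and small scales. However, the relevant small scale is now $\ell^{1+\alpha}$, which is much smaller than $\ell$. Our third result reaches it for every admissible $h$.

\begin{theorem}\label{thm:general}
Let $d\geq 2$, $\alpha\in(0,1)$ and suppose Assumptions \ref{ass:h} and \ref{ass:data} hold. Then for every $\omega\Subset\Omega$ there is $C>0$ such that
\[
|T_\e(x)-T_\e(x')|\leq C\bigl(|x-x'|+\ell(\e)^{1+\alpha}\bigr)\qquad\text{for all }x,x'\in\omega,\ \e\in(0,1].
\]
\end{theorem}

By Theorem \ref{thm:example} with $p=1$ and $q=2$, the exponent $1+\alpha$ cannot be increased.

The key step is a gradient bound whose constants do not depend on $h$. If a convex function is $\delta$-close to a quadratic, convexity only shows that the gradients are $\sqrt\delta$-close. For the potentials we remove the square root by comparing them with their reflections. This adapts the classical reflection proof of the gradient estimate for Poisson's equation, see \cite{Bra} and \cite[Section 3.4]{GT}. Since no ellipticity is available, we do not add a barrier. We produce one by slightly stretching the reflection, which is an exact symmetry of the cost $x\cdot y$.

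Section \ref{sec:prelim} fixes notation and collects basic facts. The reflection argument is in Section \ref{sec:reflection}. Sections \ref{sec:large} and \ref{sec:small} treat large and small scales, and they are combined in Section \ref{sec:proofs} to prove Theorems \ref{thm:main} and \ref{thm:general}. Section \ref{sec:example} contains the example and depends only on Section \ref{sec:qualitative}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The symbols $\lesssim$, $\gtrsim$ and $\sim$ denote inequalities up to constants, which never depend on $\e$ or on the index of a sequence. We identify measures with their densities. Balls are denoted $B_r(x)$, with $B_r=B_r(0)$. We write $x=(x_1,x_\perp)\in\R\times\R^{d-1}$, $t_+=\max(t,0)$ and $\osc=\sup-\inf$. The convex conjugate of $U$ is $U^*$.

\subsection{Qualitative theory of minimisers}\label{sec:qualitative}
Let Assumption \ref{ass:h} hold, and let $\lambda,\mu$ have bounded densities supported in a ball $B_{\bar R}$. Set $F(t)=F_\e(t)\coloneqq(h')^{-1}(2t_+/\e^2)$. Then $F_\e(\ell^2)=\ell^{-d}$, and
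\begin{equation}\label{eq:F}
F\text{ is convex, vanishes exactly on }(-\infty,0]\text{ and is $C^2$ on }(0,\infty).
\end{equation}
We use the following duality result, see \cite[Section 2.3 and Appendix A]{GK} or \cite[Lemma 2.2]{Yang}. Problem \eqref{problem} has a unique minimiser. There are continuous functions $u,v$ on the supports such that, with $\psi(x,y)\coloneqq x\cdot y-u(x)-v(y)$, the minimiser is $F(\psi)P$ and
\begin{equation}\label{eq:system}
\int F(\psi(x,y))\dd\mu(y)=1,\qquad\int F(\psi(x,y))\dd\lambda(x)=1
\end{equation}
for all $x\in\supp\lambda$ and $y\in\supp\mu$, respectively. The potentials in \eqref{eq:defT} are $f_\e=|x|^2-2u$ and $g_\e=|y|^2-2v$.

The equations \eqref{eq:system} determine unique extensions of $u$ and $v$ to $\R^d$, which we always use. The epigraph of $u$ is the set where the convex function $(x,t)\mapsto\int F(x\cdot y-t-v(y))\dd\mu$ is at most $1$. Hence $u$ is convex, and so is $v$. The concave function $\psi(x,\cdot)$ takes positive values, so its zero set is Lebesgue-null. The integral above is therefore $C^1$ near the graph of $u$, and the implicit function theorem gives $u\in C^1(\R^d)$ with
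\begin{equation}\label{eq:gradient}
T_\e(x)=\nabla u(x)=\frac{\int y\,F'(\psi(x,y))\dd\mu(y)}{\int F'(\psi(x,y))\dd\mu(y)}.
\end{equation}
In particular $|\nabla u|\leq\bar R$, and on $\supp\lambda$ the map $T_\e$ depends only on $\pi_\e$. The same applies to $v$.

To take second derivatives, we smooth $F$ near $0$. For small $\sigma>0$, choose a convex $F_\sigma\in C^2(\R)$ which agrees with $F$ outside $(-\sigma,\sigma)$. Keeping $v$ fixed, define $u_\sigma$ by $\int F_\sigma(\psi_\sigma(x,y))\dd\mu(y)=1$, where $\psi_\sigma=x\cdot y-u_\sigma(x)-v(y)$. Then $u_\sigma\in C^2$ and, as in \cite{GK,GGK}, differentiating twice gives
\begin{equation}\label{eq:hessian}
\nabla^2u_\sigma(x)=\frac{\int(y-\nabla u_\sigma(x))^{\otimes2}F_\sigma''(\psi_\sigma(x,y))\dd\mu(y)}{\int F_\sigma'(\psi_\sigma(x,y))\dd\mu(y)}.
\end{equation}
Since $F(t-2\sigma)\leq F_\sigma(t)\leq F(t+2\sigma)$, we have $|u_\sigma-u|\leq2\sigma$. By convexity, $\nabla u_\sigma\to\nabla u$ locally uniformly. Bounds on $\nabla^2u_\sigma$ which are uniform for small $\sigma$ pass to $u$. We also note that $F_\sigma(t)\leq(t+\sigma)_+F_\sigma'(t)$.

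\subsection{Transformation under affine changes of coordinates}
We call $(u,v,\lambda,\mu,F)$ a \emph{solution} if $\lambda,\mu\geq0$ are bounded and compactly supported, $F$ satisfies \eqref{eq:F}, the functions $u,v\in C^1(\R^d)$ are convex and \eqref{eq:system} holds for all $x,y\in\R^d$. For any solution we write
\[
a=u-\tfrac12|\cdot|^2,\qquad b=v-\tfrac12|\cdot|^2,\qquad\text{so that}\quad\psi(x,y)=-\tfrac12|x-y|^2-a(x)-b(y).
\]
A solution has \emph{width at most $\w$ on $B_r$} if $\psi(x,y)\leq0$ whenever $|x-y|\geq\w$ and at least one of $x,y$ lies in $B_r$.

Let $x_0,y_0\in\R^d$, $r>0$ and let $A$ be an invertible matrix. \emph{Rescaling by $(x_0,y_0,A,r)$} means setting $x=x_0+rA\tilde x$, $y=y_0+rA^{-T}\tilde y$ and
\begin{gather*}
\tilde u(\tilde x)=\frac{u(x)-y_0\cdot(x-x_0)}{r^2},\qquad\tilde v(\tilde y)=\frac{v(y)-x_0\cdot y}{r^2},\\
\tilde\lambda(\tilde x)=|\det A|\,\lambda(x),\qquad\tilde\mu(\tilde y)=|\det A|^{-1}\mu(y),\qquad\tilde F(t)=r^dF(r^2t).
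\end{gather*}
Then $\tilde\psi=\psi/r^2$, so the result is again a solution. A composition of rescalings is a rescaling, up to opposite additive constants in $u$ and $v$. Interchanging $x$ and $y$ also preserves solutions.

\subsection{Convergence and size of the support}
The next two lemmas are simple variants of facts from \cite{GK}.

\begin{lemma}\label{lem:convergence}
Under Assumptions \ref{ass:h} and \ref{ass:data}, $\nabla u_\e\to T$ and $\nabla v_\e\to T^{-1}$ as $\e\to0$, locally uniformly in $\Omega$ and $\Omega'$, respectively.
\end{lemma}
\begin{proof}
Normalise $u_\e(0)=0$. By \eqref{eq:system}, $\psi_\e(0,\cdot)$ takes the value $\e^2h'(1)/2$ in $B_{\bar R}$. Hence $u_\e,v_\e$ are equi-Lipschitz and locally bounded. Along a subsequence they converge to convex functions $u_0,v_0$, and $\pi_\e\rightharpoonup\pi_0$. Since $F_\e(t)\to\infty$ for $t>0$, we have $\psi_0\leq0$ on $\supp P$. On the other hand, $\pi_0$ is concentrated on $\{\psi_0\geq0\}$. Thus $\pi_0$ is the optimal plan and $T(x)\in\partial u_0(x)$ for $x\in\Omega$. As $T$ is continuous, $u_0\in C^1(\Omega)$ and $\nabla u_0=T$. Convexity now gives the convergence of the gradients. The argument for $v_\e$ is the same.
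\end{proof}

\begin{lemma}\label{lem:width}
For $m>0$ there is $C=C(d,m)\geq8$ with the following property. Let $s,\eta>0$ and $\w=C(s+\eta)$. Suppose a solution satisfies $F(s^2)=s^{-d}$, and $\mu\geq m$ and $|\nabla b|\leq\eta$ on $B_{\w}(x)$. Then $\psi(x,\cdot)\leq\w^2$ everywhere and $\psi(x,\cdot)\leq-\w^2/4$ outside $B_{\w}(x)$.
\end{lemma}
\begin{proof}
For $|z|\leq\w$ we have $|\psi(x,x+z)-\psi(x,x)+|z|^2/2|\leq\eta|z|$. Hence
\[
1\geq m|B_1|s^dF\bigl(\psi(x,x)-s^2/2-\eta s\bigr).
\]
By convexity, $F(ts^2)\geq ts^{-d}$ for $t\geq1$. It follows that $\psi(x,x)\leq\w^2/8$ if $C$ is large. On $\partial B_{\w}(x)$ we then have $\psi(x,\cdot)\leq\psi(x,x)-3\w^2/8\leq-\w^2/4$, and by concavity this persists outside the ball. Inside, $\psi(x,\cdot)\leq\w^2/8+\eta\w\leq\w^2$.
\end{proof}

\section{Local gradient bounds}\label{sec:reflection}
In this section we show that a bound on $\nabla a$ and $\nabla b$ improves itself, as long as it is large compared with the oscillation of $a$, $b$ and the densities. The constant does not depend on $F$.

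\begin{proposition}\label{prop:reflection}
There is $c_0=c_0(d)\in(0,1)$ such that the following holds for $0<\eta\leq c_0$. Suppose a solution has width at most $1$ on $B_{10}$ and satisfies, on $B_{10}$,
\[
|\nabla a|,|\nabla b|\leq\eta,\qquad\osc a,\ \osc b,\ \osc\log\lambda,\ \osc\log\mu\leq c_0\eta.
\]
Then $|\nabla a(0)|,|\nabla b(0)|\leq\eta/2$.
\end{proposition}

\begin{proof}
Set $\delta=c_0\eta$, $\gamma=K\delta$ and $L=20\gamma$. The constant $K=K(d)\geq2d$ is fixed at the end of the proof, and $c_0$ is taken small depending on $K$. In particular $L\leq\eta/8$. All other constants are independent of $K$ and $c_0$.

Suppose the claim fails. After a rotation and possibly an interchange of $x$ and $y$, we have $\partial_1a(0)>\eta/2$. Set $t=\eta/8$ and rescale by $(te_1,(t+L)e_1,\Id,1)$. Within this proof we keep the letters $a,b$ for the translates of the original functions, up to additive constants. Thus
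\begin{equation}\label{eq:shifted}
u(x)=\tfrac12|x|^2-Lx_1+a(x),\qquad v(y)=\tfrac12|y|^2+Ly_1+b(y),
\end{equation}
and $\partial_1a(-te_1)>\eta/2$. The hypotheses hold on $B_9$, with width at most $1+L$.

\step{1. A stretched reflection} Let $Q=\operatorname{diag}(-e^{-\gamma},e^\delta,\dots,e^\delta)$ and
\[
\Phi(x)=u(x)-u(Qx),\qquad\Psi(y)=v(Q^{-1}y)-v(y).
\]
Since $Qx\cdot Q^{-1}y=x\cdot y$,
\begin{equation}\label{eq:symmetry}
\psi(Qx,Q^{-1}y)-\psi(x,y)=\Phi(x)-\Psi(y).
\end{equation}
From \eqref{eq:shifted} we compute
\begin{align*}
\Phi(x)&=\tfrac{1-e^{-2\gamma}}2x_1^2-\tfrac{e^{2\delta}-1}2|x_\perp|^2-L(1+e^{-\gamma})x_1+a(x)-a(Qx),\\
\Psi(y)&=\tfrac{e^{2\gamma}-1}2y_1^2-\tfrac{1-e^{-2\delta}}2|y_\perp|^2-L(1+e^{\gamma})y_1+b(Q^{-1}y)-b(y).
\end{align*}
On the half-ball $D=\{x\in\overline{B_6}\colon x_1\geq0\}$, the choice of $L$ gives
\begin{equation}\label{eq:barrier}
\Phi(x)\leq a(x)-a(Qx)-\tfrac\delta2|x|^2,\qquad\Psi(y)\leq b(Q^{-1}y)-b(y)-\tfrac\delta2|y|^2.
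\end{equation}
Both functions are therefore negative on $D\setminus B_2$. On the other hand, $\partial_1u(-te_1)>\eta/4$, so convexity gives $\Phi(e^\gamma te_1)\geq2t\cdot\eta/4$. Hence
\[
M\coloneqq\max_D\max(\Phi,\Psi)\geq\eta^2/16.
\]
Interchanging $x$ and $y$ and reversing $e_1$ preserves the form \eqref{eq:shifted}. It replaces $(\Phi,\Psi)$ by $(\Psi\circ Q,\Phi\circ Q^{-1})$ on the opposite half-ball, and by \eqref{eq:barrier} it does not change $M$. We may thus assume that $M=\Phi(x)$ for some $x\in D\cap B_2$, which we now fix. Write $\kappa=x_1$. By \eqref{eq:barrier}, $M\leq\eta|x-Qx|\leq\eta(2\kappa+4\delta)$. For small $c_0$ it follows that
\begin{equation}\label{eq:kappa}
\kappa\geq\eta/40,\qquad\delta\leq\kappa/100,\qquad|x-Qx|\leq3\kappa.
\end{equation}

\step{2. Reduction to a single level} Set $\psi_0=\psi(x,\cdot)$, $\psi_1=\psi(Qx,\cdot)$ and
\[
\Delta(c)=\int\bigl[(\psi_1-c)_+-(\psi_0-c)_+\bigr]\dd\mu,\qquad c\geq0.
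\]
We have $F(s)=\int_{[0,\infty)}(s-c)_+\,F''(\mathrm dc)$, where $F''$ is a non-negative measure. By \eqref{eq:system}, $\int\Delta(c)\,F''(\mathrm dc)=0$ and $F''$ charges $[0,\max\psi_0)$. To reach a contradiction, it suffices to prove that
\begin{equation}\label{eq:goal}
\Delta(c)\geq0\text{ for all }c\geq0,\qquad\Delta(c)>0\text{ for }0\leq c<\max\psi_0.
\end{equation}

Fix $c\geq0$. For $y\in D$, write $y^*=Q^{-1}y$, $r=|y-x|$ and
\[
\mathcal G(y)=(\psi_1(y^*)-c)_+-(\psi_0(y^*)-c)_+,\qquad\mathcal L(y)=(\psi_0(y)-c)_+-(\psi_1(y)-c)_+.
\]
Both $\psi_0$ and $\psi_1$ are non-positive outside $B_5\subset D\cup Q^{-1}D$. A change of variables therefore gives
\begin{equation}\label{eq:Delta}
\Delta(c)=\int_D(j\mathcal G-\mathcal L)\dd\mu,\qquad j(y)\coloneqq e^{\gamma-(d-1)\delta}\frac{\mu(y^*)}{\mu(y)}\in\bigl[1+\tfrac\gamma2,1+2\gamma\bigr].
\end{equation}
The difference $(\psi_0-\psi_1)(y)=(x-Qx)\cdot y-M$ is affine. With $s_1=(\psi_0-\psi_1)(y)$ and $s_2=(\psi_1-\psi_0)(y^*)$, we find
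\begin{equation}\label{eq:s}
\begin{split}
s_2&=M+(1+e^\gamma)\kappa y_1+(1-e^{-\delta})\,x_\perp\cdot y_\perp,\\
s_2-s_1&=2M+2\sinh(\gamma)\,\kappa y_1+2\sinh(\delta)\,x_\perp\cdot y_\perp.
\end{split}
\end{equation}
As $x_\perp\cdot y_\perp\geq-r^2/4$, it follows that
\begin{equation}\label{eq:E}
E\coloneqq\max(0,-s_2,s_1-s_2)\leq(\delta r^2-2\gamma\kappa y_1-M)_+.
\end{equation}
The function $g(\tau,s)=\tau_+-(\tau-s)_+$ is non-decreasing and $1$-Lipschitz in $s$. For $s\geq0$ it is also non-decreasing in $\tau$. By \eqref{eq:symmetry} and the choice of $x$, we have $\psi_1(y^*)\geq\psi_0(y)$. Since $s_2+E\geq(s_1)_+$, we obtain
\begin{equation}\label{eq:pairing}
\mathcal G=g(\psi_1(y^*)-c,s_2)\geq g(\psi_0(y)-c,(s_1)_+)-E=\mathcal L_+-E.
\end{equation}

We next locate the sets where the positive parts are active. Let $\rho=\sqrt{2(\psi_0(x)-c)_+}$. By \eqref{eq:shifted},
\begin{equation}\label{eq:radial}
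\bigl|\psi_0(z)-\psi_0(x)+\tfrac12|z-x|^2\bigr|\leq2\eta|z-x|\qquad\text{for }z\in B_9.
\end{equation}
Consequently $\{\psi_0>c\}\subset B_{\rho+4\eta}(x)$, and the bound on the width gives $\rho\leq2$. Again by \eqref{eq:shifted},
\begin{equation}\label{eq:centre}
\bigl|(\psi_0-\psi_1)(x)-\tfrac12|x-Qx|^2\bigr|\leq2\eta|x-Qx|.
\end{equation}
With \eqref{eq:kappa} this gives $|(\psi_0-\psi_1)(z)|\lesssim\kappa(|z-x|+\kappa)$. Moreover $y^*$ lies within $O(\gamma)$ of $(-y_1,y_\perp)$, so $|y^*-x|=r+O(\kappa)$. Hence each of the four numbers $\psi_i(y),\psi_i(y^*)$ equals $\psi_0(x)-r^2/2+O(\kappa(r+\kappa))$. For a suitable constant $C_1$, we conclude that
\begin{equation}\label{eq:zones}
\mathcal G=s_2,\ \mathcal L=s_1\quad\text{if }r<\rho-C_1\kappa,\qquad\mathcal G=\mathcal L=0\quad\text{if }r>\rho+C_1\kappa.
\end{equation}

\step{3. The case $\rho\leq\max(\kappa/3,100\eta)$} We claim that $\mathcal G\geq\mathcal L_+$ on $D$.

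Suppose first that $\rho+4\eta\leq\kappa/2$. Then $\psi_0(y^*)\leq c$, so $\mathcal G\geq0$. Where $\mathcal L>0$ we have $r\leq\kappa/2$ and $y_1\geq\kappa/2$. There $E=0$ by \eqref{eq:E}, and \eqref{eq:pairing} gives the claim.

Otherwise $\rho+\kappa\lesssim\eta$. By \eqref{eq:zones} we only need to consider $r\lesssim\eta$. There $\delta r^2\leq\eta^2/16\leq M$ for small $c_0$, so again $E=0$.

The claim shows that both terms in $j\mathcal G-\mathcal L=(j-1)\mathcal G+(\mathcal G-\mathcal L)$ are non-negative. Thus $\Delta(c)\geq0$, and equality forces $\mathcal G=\mathcal L=0$ on $D$. In that case the non-constant affine function $\psi_0-\psi_1$ vanishes on the open set $\{\psi_0>c\}$, which must be empty. This proves \eqref{eq:goal} in the present case.

\step{4. The case $\rho>\max(\kappa/3,100\eta)$} Consider the points with $r\leq\rho/2$ and $y_1-x_1\geq\rho/4$. There \eqref{eq:radial} gives $\psi_0-c\geq\rho^2/4\geq\kappa\rho/12$. By \eqref{eq:kappa} and \eqref{eq:centre}, also $s_1\geq\kappa\rho/4-2\delta\rho-6\eta\kappa\geq\kappa\rho/12$. Hence
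\begin{equation}\label{eq:gain}
\int_D\mathcal L_+\dd y\gtrsim\kappa\rho^{d+1}.
\end{equation}
Write $\hat\mu=\mu/\mu(0)=1+O(\delta)$. The shell $D\cap\{|r-\rho|\leq C_1\kappa\}$ has volume $O(\kappa\rho^{d-1})$. On it, \eqref{eq:E} and \eqref{eq:pairing} give
\[
(j\mathcal G-\mathcal L)\hat\mu\geq\tfrac\gamma4\mathcal L_+-C\delta\rho^2.
\]
On $D'=D\cap\{r<\rho-C_1\kappa\}$ we have $j\mathcal G-\mathcal L=(j-1)\mathcal G+s_2-s_1$. By \eqref{eq:s}, \eqref{eq:E} and \eqref{eq:pairing},
\[
(j\mathcal G-\mathcal L)\hat\mu\geq\tfrac\gamma4\mathcal L_++2\sinh(\delta)\,x_\perp\cdot y_\perp+M-C\gamma\delta.
\]
Here $M\geq C\gamma\delta$ for small $c_0$. The set $D'$ is symmetric under $y_\perp\mapsto2x_\perp-y_\perp$, so $\int_{D'}x_\perp\cdot y_\perp\dd y=|x_\perp|^2|D'|\geq0$. Inserting these bounds and \eqref{eq:gain} into \eqref{eq:Delta}, we find
\[
\Delta(c)\geq\mu(0)\bigl(C^{-1}\gamma-C\delta\bigr)\kappa\rho^{d+1}.
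\]
This is positive once $K=\gamma/\delta$ is large, which proves \eqref{eq:goal}.
\end{proof}

\section{Large-scale regularity}\label{sec:large}
We now prove an improvement of flatness by compactness, in the spirit of \cite{Caf,Sav}, and iterate it down to the scale $\ell$, as in \cite{GK}. It is important that the regularisation contributes no error term. Proposition \ref{prop:reflection} allows us to measure flatness at the level of gradients.

\begin{lemma}\label{lem:onestep}
For $\alpha\in(0,1)$ there are $\theta,\eta_*\in(0,1/8)$ and $C>0$, depending only on $d$ and $\alpha$, such that the following holds for $0<\eta\leq\eta_*$. Suppose a solution has width at most $\eta_*$ on $B_1$ and satisfies, on $B_2$,
\[
|\nabla a|,|\nabla b|\leq\eta,\qquad\osc\log\lambda,\ \osc\log\mu\leq\eta_*\eta.
\]
Then there are $y_0,A$ with $|y_0|+|A-\Id|+|A^{-1}-\Id|\leq C\eta$ such that the solution rescaled by $(0,y_0,A,\theta)$ satisfies $|\nabla\tilde a|,|\nabla\tilde b|\leq\theta^\alpha\eta$ on $B_2$.
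\end{lemma}

\begin{proof}
Consider solutions satisfying the hypotheses with $\eta_*=1/n$ and $\eta=\eta_n$. We mostly suppress the index $n$. It suffices to prove the conclusion along a subsequence, with $\theta$ and $C$ depending only on $d,\alpha$. We may assume that, uniformly on $B_2$,
\[
\frac{a-a(0)}{\eta}\to\phi,\qquad\frac{b-b(0)}\eta\to\chi,\qquad\text{and that}\quad\frac1\eta\log\frac{\lambda(0)}{\mu(0)}\to\nu\in[-\infty,\infty].
\]

\step{1. $\chi=-\phi$ on $B_1$} Suppose $(\phi+\chi)(x)>(\phi+\chi)(x')$ for some $x,x'\in B_1$. For $|z|\leq1/n$ and large $n$,
\[
\psi(x',x'+(1+\eta)z)-\psi(x,x+z)=(a+b)(x)-(a+b)(x')+O(\eta/n)>0.
\]
Comparing \eqref{eq:system} at $x$ and $x'$ gives $1\geq(1+\eta)^de^{-\eta/n}$, which is false. So $\phi+\chi$ is constant, and it vanishes at $0$.

\step{2. $\Delta\phi$ is constant on $B_1$} Let $\mathsf q$ be a quadratic polynomial. Suppose that on a closed ball $B\subset B_1$ the function $\phi-\mathsf q$ has a strict maximum at the centre. Set $U=|\cdot|^2/2+\eta\mathsf q$ and $S=\nabla^2U$. Then $U^*=|\cdot|^2/2-\eta\mathsf q+O(\eta^2)$ in $C^1(B_2)$. Up to constants, both $(u-U)/\eta$ and $(U^*-v)/\eta$ converge to $\phi-\mathsf q$. Hence $m_1=\max_B(u-U)$ and $m_2=\max_B(U^*-v)$ are attained at points $\bar x$ and $\bar y$ which tend to the centre. For $x,y\in B$,
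\begin{align*}
\psi(\bar x,y)&\leq m_2-m_1-\tfrac12|S^{-1/2}(y-\nabla U(\bar x))|^2,\\
\psi(x,\bar y)&\geq m_2-m_1-\tfrac12|S^{1/2}(x-\nabla U^*(\bar y))|^2.
\end{align*}
Let $X(y)=\nabla U^*(\bar y)+S^{-1}(y-\nabla U(\bar x))$. If $\psi(\bar x,y)>0$ and $n$ is large, then $y,X(y)\in B$ and thus $\psi(X(y),\bar y)\geq\psi(\bar x,y)$. The two equations in \eqref{eq:system} now give $\det S\geq\inf_B\lambda/\sup_B\mu$. In the limit, $\Delta\mathsf q\geq\nu$.

Interchanging $x$ and $y$ shows that $\Delta\mathsf q\leq\nu$ if $\phi-\mathsf q$ has a strict local minimum. Both situations occur for some $\mathsf q$, so $\nu$ is finite. Thus $\Delta\phi=\nu$ in the viscosity sense, and hence classically. As $\nabla\phi$ is harmonic and bounded by $1$, we have $|\nabla^2\phi|+|\nabla^3\phi|\leq C(d)$ on $B_{1/2}$.

\step{3. Conclusion} Now let $\mathsf q$ be the second-order Taylor polynomial of $\phi$ at $0$, with $U,S$ as above. Set $y_0=\eta\nabla\phi(0)$ and $A=S^{-1/2}$. After rescaling, $\tilde a(\tilde x)=\theta^{-2}(u-U)(x)$ and $\tilde b(\tilde y)=\theta^{-2}(v-U^*)(y)$. For large $n$ we therefore have, on $B_3$,
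\[
\osc\tilde a,\ \osc\tilde b\leq C\theta\eta,\qquad|\nabla\tilde a|,|\nabla\tilde b|\leq C\eta/\theta.
\]
On $B_3$ the width tends to $0$, and the logarithms of the densities have oscillation at most $\eta/n$.

Let $k$ be the least integer with $2^{-k}\leq\theta^2$. Suppose $|\nabla\tilde a|,|\nabla\tilde b|\leq\Gamma\leq C\eta/\theta$ on $B_r$, where $r\leq3$. For $z\in B_{r-1/k}$, rescale by $(z,z,\Id,1/(10k))$. If $\Gamma\geq10Ck\theta\eta/c_0$ and $n$ is large, Proposition \ref{prop:reflection} applies with $10k\Gamma$ in place of $\eta$. It gives the bound $\Gamma/2$ on $B_{r-1/k}$. After at most $k$ such steps,
\[
|\nabla\tilde a|,|\nabla\tilde b|\lesssim2^{-k}\eta/\theta+k\theta\eta\lesssim\theta\log(1/\theta)\,\eta\qquad\text{on }B_2.
\]
This is at most $\theta^\alpha\eta$ if $\theta=\theta(d,\alpha)$ is small.
\end{proof}

\begin{proposition}\label{prop:large}
Let $\alpha\in(0,1)$, let Assumptions \ref{ass:h} and \ref{ass:data} hold and let $\omega\Subset\Omega$. There is $m\in(0,1)$ such that for every $R\geq1$ there are $C_R,\e_R>0$ with the following property. For $\e\leq\e_R$ and $x_0\in\omega$, there are $y_*$ and $A$ with $|A|,|A^{-1}|\leq m^{-1}$ such that $(u_\e,v_\e,\lambda,\mu,F_\e)$, rescaled by $(x_0,y_*,A,\ell)$, satisfies
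\[
m\leq\tilde\lambda,\tilde\mu\leq m^{-1},\qquad|\nabla\tilde a|,|\nabla\tilde b|\leq C_R\,\ell^\alpha\qquad\text{on }B_R.
\]
\end{proposition}

\begin{proof}
All choices below are uniform in $x_0\in\omega$. The matrix $\nabla T(x_0)$ is symmetric and positive definite. Set $y_0=T(x_0)$ and $A_0=\nabla T(x_0)^{-1/2}$. Choose $m$ such that, whenever $|A^{\pm1}|\leq2|A_0^{\pm1}|$, we have $|A^{\pm1}|\leq m^{-1}$ and the rescaled densities lie in $[m,m^{-1}]$ on their supports.

Let $r_k=\theta^kr_0$ and $\eta_k=\theta^{k\alpha}\eta_0$. We take first $\eta_0$, then $r_0$ and then $\e$ small, and we may assume that $R$ is large. We claim that, as long as $r_k\geq R\ell$, there are $y_k,A_k$ such that rescaling by $(x_0,y_k,A_k,r_k)$ gives $|\nabla\tilde a|,|\nabla\tilde b|\leq\eta_k$ on $B_2$.

For $k=0$ this follows from the $C^1$-regularity of $T$ and $T^{-1}$ and from Lemma \ref{lem:convergence}. Suppose that Lemma \ref{lem:onestep} has been applied $k$ times. Since $\sum_i\eta_i\lesssim\eta_0$, we have $|A_k^{\pm1}|\leq2|A_0^{\pm1}|$ and $|y_k-y_0|\leq r_0$. In particular, the rescaled balls $B_2$ correspond to subsets of $\Omega$ and $\Omega'$. On them the logarithms of the densities have oscillation at most $Cr_k^\alpha\leq\eta_*\eta_k$. Lemma \ref{lem:width} with $s=\ell/r_k$, applied in both variables, bounds the width on $B_1$ by $C(R^{-1}+\eta_0)\leq\eta_*$. So Lemma \ref{lem:onestep} applies again, and the claim follows.

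Take the last $k$ with $r_k\geq R\ell$ and rescale once more, by $(0,0,\Id,\ell/r_k)$. On $B_R$ the gradients are then bounded by $\eta_kr_k/\ell\leq C_R\ell^\alpha$.
\end{proof}

\section{Small-scale regularity}\label{sec:small}
If $|\nabla b|\leq\delta$, then $\psi(x,\cdot)$ is comparable to a paraboloid outside a ball of radius $O(\delta)$. Condition \eqref{eq:growth} below prevents this ball from dominating the denominator in \eqref{eq:hessian}. We first deduce that both potentials are strongly convex. The upper bound for $\nabla^2u$ then follows from the lower bound for $\nabla^2v$.

\begin{proposition}\label{prop:small}
Let $m\in(0,1)$ and $K>0$. There are $R=R(d,m)$ and constants $\delta_0\in(0,1)$, $C>0$ depending on $d,m,K$ such that the following holds for $0<\delta\leq\delta_0$. Suppose a solution satisfies $m\leq\lambda,\mu\leq m^{-1}$ and $|\nabla a|,|\nabla b|\leq\delta$ on $B_R$. Suppose further that $F(1)=1$ and
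\begin{equation}\label{eq:growth}
F'\leq K\delta^{-2}\bigl(F+\delta^{2-d}\bigr)\qquad\text{on }(0,\infty).
\end{equation}
Then $\nabla u$ is Lipschitz on $B_1$, with $C^{-1}\Id\leq\nabla^2u\leq C\,\Id$ almost everywhere.
\end{proposition}

\begin{proof}
Let $\w$ be given by Lemma \ref{lem:width} with $s=\eta=1$, and set $R=3\w$. We estimate \eqref{eq:hessian} at $x\in B_{2\w}$ for small $\sigma$. To lighten notation, write $F$ for $F_\sigma$, $\psi$ for $\psi_\sigma(x,\cdot)$ and $\bar y=\nabla u_\sigma(x)$. For small $\sigma$, \eqref{eq:growth} holds on $\R$ with $2K$ in place of $K$, and $|\bar y-x|\leq2\delta$. By Lemma \ref{lem:width}, all integrands vanish outside $B_{\w}(x)$ and $F(\psi)\lesssim F'(\psi)$.

On $B_{\w}(x)$ we have $|\nabla\psi(y)+y-x|\leq\delta$. Hence $H=\max\psi$ is attained at a point $y_m$ with $|y_m-x|\leq\delta$, and $H-\psi(x)\leq\delta^2/2$. Along a ray $y=x+r\vartheta$, the function $t(r)=H-\psi(y)$ satisfies
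\begin{equation}\label{eq:ray}
r^2/4\leq t(r)\leq r^2,\qquad r/2\leq t'(r)\leq2r\qquad\text{for }8\delta\leq r\leq\w.
\end{equation}
Set $t_1=64\delta^2$. Then $B_{8\delta}(x)\subset\{\psi\geq H-t_1\}\subset\overline{B_{16\delta}(x)}$. Using $t$ as the radial variable,
\[
\int_{\{\psi<H-t_1\}}F'(\psi)\dd\mu\sim I\coloneqq\int_{t_1}^\infty F'(H-t)\,t^{\frac d2-1}\dd t.
\]

\step{1. The denominator} Let $W=F+\delta^{2-d}$, so that $W'\lesssim\delta^{-2}W$. Gr\"onwall's inequality gives $W(H)\lesssim W(H-t_1)$. As $d\geq2$, we have $I\geq t_1^{d/2-1}F(H-t_1)$. Therefore $\delta^{d-2}W(H)\lesssim I+1$, and
\[
1=\int F(\psi)\dd\mu\lesssim\delta^dF(H)+I\lesssim\delta^2+I.
\]
For small $\delta_0$ this shows $I\gtrsim1$. We conclude that
\begin{equation}\label{eq:denominator}
\delta^dF'(H)\lesssim\delta^{d-2}W(H)\lesssim I,\qquad\int F'(\psi)\dd\mu\sim I.
\end{equation}

\step{2. The lower bound} Let $e$ be a unit vector. If $e\cdot\vartheta\geq1/2$ and $r\geq8\delta$, then $e\cdot(y-\bar y)\geq r/4$. Restricting to these rays, using \eqref{eq:ray} and integrating by parts,
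\[
\int(e\cdot(y-\bar y))^2F''(\psi)\dd\mu\gtrsim\int_{t_1}^\infty F''(H-t)\,t^{\frac d2}\dd t\geq\frac d2I.
\]
By \eqref{eq:hessian} and \eqref{eq:denominator}, $\nabla^2u_\sigma\gtrsim\Id$ on $B_{2\w}$. Letting $\sigma\to0$, we see that $u$ is strongly convex on $B_{2\w}$, with a constant depending only on $d,m,K$. By symmetry, so is $v$.

\step{3. The upper bound} Let $x\in B_1$. We now use polar coordinates $y=y_m+r\vartheta$. By Step 2, $-\partial_r\psi\gtrsim r$ in $B_{\w}(x)$. Moreover, $|y-\bar y|^2r^{d-2}\lesssim r^d+\delta^d$, since $d\geq2$. Hence
\begin{align*}
\int|y-\bar y|^2F''(\psi)\dd\mu&\lesssim\int_{\partial B_1}\int_0^\infty-\partial_r\bigl(F'(\psi)\bigr)(r^d+\delta^d)\dd r\dd\vartheta\\
&\lesssim\int F'(\psi)\dd y+\delta^dF'(H)\lesssim I.
\end{align*}
Together with \eqref{eq:hessian} and \eqref{eq:denominator}, this gives $\nabla^2u_\sigma\lesssim\Id$ on $B_1$.
\end{proof}

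When $\e$ is bounded away from $0$, no growth condition is needed.

\begin{lemma}\label{lem:largeEps}
Let Assumptions \ref{ass:h} and \ref{ass:data} hold and let $\e_0>0$. Then $T_\e$ is Lipschitz on $B_{\bar R}$, uniformly in $\e\in[\e_0,1]$.
\end{lemma}
\begin{proof}
Let $x\in B_{\bar R}$, $t_*=\e^2h'(1)/2$ and $\sigma<t_*/2$. We abbreviate $F$ and $\psi$ as in the previous proof. On $B_{\bar R}$, $\psi$ is $2\bar R$-Lipschitz and takes the value $t_*$. Its maximum over $\overline{B_{\bar R}}$ thus lies in $[t_*,C]$. In particular $\int F'(\psi)\dd\mu\gtrsim\int F(\psi)\dd\mu=1$.

By \eqref{eq:hessian} it remains to bound $\int_{B_{\bar R}}F''(\psi)\dd y$. Where $\psi\geq t_*/2$ the integrand is bounded, because $h\in C^3$ and $h''>0$. Where $\psi<t_*/2$, concavity gives $-\partial_r\psi\geq t_*/(4\bar R)$ along rays from the maximum point. The integral of $F''(\psi)$ over this part of a ray is therefore at most $4\bar RF'(t_*/2)/t_*\lesssim1$.
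\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $q=1$, we may increase $q$ slightly without violating \eqref{eq:gap}. So assume $q>1$, in which case $h'(z)\lesssim z^{q-1}$ for $z\geq1$. Take $m$ from Proposition \ref{prop:large} and $R=R(d,m)$ from Proposition \ref{prop:small}. For $x_0\in\omega$ and small $\e$, rescale as in Proposition \ref{prop:large} and set $\delta=C_R\ell^\alpha$. By \eqref{eq:ell},
\[
\tilde F(t)=\ell^d(h')^{-1}\bigl(t_+h'(\ell^{-d})\bigr),\qquad\tilde F(1)=1.
\]
Let $W=\tilde F+\delta^{2-d}\geq1$. Assumption \ref{ass:pq} and the monotonicity of $h''$ give, on $(0,\infty)$,
\[
\tilde F'=\frac{\ell^dh'(\ell^{-d})}{h''(\ell^{-d}\tilde F)}\leq\frac{\ell^dh'(\ell^{-d})}{h''(\ell^{-d}W)}\lesssim\ell^{-d(q-p)}W^{2-p}\leq\ell^{-d(q-p)}\delta^{2+(d-2)(p-1)}\,\delta^{-2}W.
\]
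Condition \eqref{eq:gap} says precisely that $\ell^{-d(q-p)}\delta^{2+(d-2)(p-1)}$ stays bounded as $\e\to0$. Thus \eqref{eq:growth} holds with $K$ independent of $\e$, and Proposition \ref{prop:small} applies for all $\e$ below some $\e_0$ independent of $x_0$. Undoing the rescaling, we obtain $C^{-1}\Id\leq\nabla T_\e\leq C\,\Id$ almost everywhere near $x_0$. Lemma \ref{lem:largeEps} covers $\e\geq\e_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Choose $r>0$ such that $\omega'=\omega+B_r\Subset\Omega$. As $|T_\e|\leq\bar R$, we may assume that $\e$ is small and $|x-x'|<r$. Apply Proposition \ref{prop:large} on $\omega'$ with $R=2/m$. For $x_0\in\omega'$ and $|z|\leq\ell$ it gives
\[
T_\e(x_0+z)=y_*+A^{-T}A^{-1}z+O(\ell^{1+\alpha}).
\]
Hence $|T_\e(x_0+z)-T_\e(x_0)|\lesssim|z|+\ell^{1+\alpha}$. Now divide the segment from $x$ to $x'$ into $\lceil|x-x'|/\ell\rceil$ equal parts and sum.
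\end{proof}

\section{Proof of Theorem \ref{thm:example}}\label{sec:example}
Failure of \eqref{eq:gap} is an open condition, and shrinking the interval $[p,q]$ strengthens Assumption \ref{ass:pq}. We may therefore assume $1<p<q<2$. All statements involving $n$ are meant for large $n$.

\subsection{The regularisation}
Let $z_0=0$ and $z_n=e^{n!}$ for $n\geq1$. Define
\[
k(z)=\max(z^{p-2},z_n^{q-2})\qquad\text{for }z\in(z_{n-1},z_n].
\]
Then $k$ is non-increasing and $z^{p-2}\leq k(z)\leq z^{q-2}$ for $z\geq1$. At $z_n$ it drops from the upper bound to the lower one. Fix a smooth probability density $\varphi$ supported in $[0,1]$ and set $h''=k*\varphi$ on $[2,\infty)$. Extend $h''$ to a smooth non-increasing function on $(0,\infty)$ which equals $1/(z\log^2z)$ near $0$, and let $h(0)=h'(0)=0$. Assumptions \ref{ass:h} and \ref{ass:pq} hold. Since $(h')^{-1}(t)=e^{-1/t}$ for small $t>0$, the function $(h')^{-1}(t_+)$ is smooth.

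Let $\zeta_n=z_n^{(2-q)/(2-p)}$. This is $o(z_n)$, but it exceeds any fixed power of $z_{n-1}$. We have $h''=z_n^{q-2}$ on $[\zeta_n+1,z_n]$ and $h'(\zeta_n+1)\lesssim z_{n-1}+\zeta_n^{p-1}=o(z_n^{q-1})$. Hence $h'(z_n)=(1+o(1))z_n^{q-1}$. The convex function
\[
F_n(t)\coloneqq z_n^{-1}(h')^{-1}\bigl(t_+h'(z_n)\bigr)
\]
thus satisfies $F_n(1)=1$ and is affine on an interval $[t_n,1]$, where $t_n\to0$ and the slope tends to $1$. Write $F_n=F_n^0+F_n^1$, where $F_n^0$ equals $F_n$ on $(-\infty,1]$ and is affine on $[t_n,\infty)$. Both parts are convex and non-decreasing, and $F_n^1=0$ on $(-\infty,1]$. We claim that
\begin{equation}\label{eq:steep}
F_n^1(1+t)\gtrsim(z_n^{q-p}t)^{\frac1{p-1}}\qquad\text{for }4/z_n\leq t\leq1.
\end{equation}
Indeed, let $Z=z_nF_n(1+t)$. If $Z\leq\zeta_{n+1}$, then
\[
t\,h'(z_n)=\int_{z_n}^Zh''\leq z_n^{q-2}+\frac{Z^{p-1}-z_n^{p-1}}{p-1}.
\]
This gives $F_n(1+t)\geq(1+X)^{1/(p-1)}$ with $X=\frac{p-1}2z_n^{q-p}t$. If $Z>\zeta_{n+1}$, the same bound is immediate. Now \eqref{eq:steep} follows from $(1+X)^{1/(p-1)}\geq1+\max(X,X^{1/(p-1)})$ and $F_n^0(1+t)\leq1+2t\leq1+X/2$.

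\subsection{A nonlocal obstacle problem}
Let $\mathcal K$ denote convolution with $\mathsf k=|B_1|^{-1}1_{B_1}$, and set $c_d=2/(d+2)$. The next lemma shows that the limit of our rescaled potentials has a corner.

\begin{lemma}\label{lem:obstacle}
Let $W\in C(\R^d)$ grow at most linearly and satisfy
\[
W=\min(G,0),\qquad\text{where }G=-\mathcal KW-c_dx_1.
\]
Then $G\in C^1$, and there is $x_*$ with $G(x_*)=0$ and $\partial_1G(x_*)<0$.
\end{lemma}
\begin{proof}
The gradient
\begin{equation}\label{eq:gradG}
\nabla G(x)=-\frac1{|B_1|}\int_{\partial B_1}W(x+\vartheta)\,\vartheta\dd\vartheta-c_de_1
\end{equation}
is continuous and grows at most linearly. With $s=\partial_1G$ and $E=\{G<0\}$, we have $s=-c_d-\mathcal K(1_Es)$. Set $s^+=s_+$ and $s^-=(-c_d-s)_+$. Then $s^\pm\leq\mathcal Ks^\mp$, and hence $2s^\pm\leq\mathcal Ks^\mp+\mathcal K^2s^\pm$. Since $s^+s^-=0$, it follows that
\[
s^++s^-\leq\tfrac12\max(\mathsf k,\mathsf k*\mathsf k)*(s^++s^-).
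\]
The kernel on the right has compact support and mass less than $1$. Iterating and using the linear growth, we find $s^\pm=0$. Thus $-c_d\leq s\leq0$.

The identity $G+\mathcal KW=-c_dx_1$ excludes that $G\leq0$ everywhere and that $G>0$ everywhere. So there is $x_*\in\partial\{G>0\}$. At this point $\mathcal K1_E<1$, and therefore $s(x_*)\leq-c_d(1-\mathcal K1_E(x_*))<0$.
\end{proof}

\subsection{Blow-up of the Lipschitz constant}
\begin{proof}[Proof of Theorem \ref{thm:example}]
As $\lambda=\mu$, the unique minimiser is symmetric. Averaging the two potentials does not change the density in \eqref{eq:defT}, so we may take $f_\e=g_\e$.

\step{1. Rescaling} Let $\iota\in(0,1)$ be a small number, to be fixed below. Define
\begin{gather*}
\xi_n=z_n^{-\frac{1-\iota}d}e_1,\qquad m_n=\int F_n(1-|z|^2)\dd z\sim1,\qquad r_n=\bigl(z_n\varrho(\xi_n)m_n\bigr)^{-\frac1d},\\
\e_n^2=\frac{r_n^2}{h'(z_n)},\qquad\delta_n=\frac{r_n\partial_1\varrho(\xi_n)}{\varrho(\xi_n)}\sim r_n^{\alpha+\iota(1-\alpha)},\qquad R_n=\frac{|\xi_n|}{2r_n}\sim r_n^{-\iota}.
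\end{gather*}
Then $\e_n\to0$ and $\e_n^2\gtrsim r_n^{d+2}$. By \eqref{eq:ell}, $\ell(\e_n)\leq\max(r_n,z_n^{-1/d})\lesssim r_n$. Let $\mu_n(y)=\mu(\xi_n+r_ny)/\varrho(\xi_n)$. Its support $\Omega_n$ is a ball of radius $1/r_n$, on which $\mu_n\sim1$. Moreover
\begin{equation}\label{eq:mun}
|\mu_n(y)-1|\lesssim\delta_n|y|\text{ on }B_{R_n},\qquad\frac{\mu_n(y)-1}{\delta_n}\to y_1\text{ locally uniformly}.
\end{equation}
Write $f_{\e_n}(\xi_n+r_nx)=r_n^2(\frac12+w_n(x))$ and
\[
\Xi_n(x,y)=1+w_n(x)+w_n(y)-|x-y|^2,\qquad m_n^i(x)=\int F_n^i(\Xi_n(x,y))\dd\mu_n(y).
\]
The function $\Xi_n$ is symmetric and concave in each variable. Equations \eqref{eq:system} and \eqref{eq:gradient} become
\begin{equation}\label{eq:rescaled}
m_n^0(x)+m_n^1(x)=m_n,\qquad\int F_n'(\Xi_n(x,y))\,\nabla_x\Xi_n(x,y)\dd\mu_n(y)=0.
\end{equation}

Set
\[
\Theta_n=r_n^{-\iota},\qquad\tau_n=\delta_n^2\Theta_n^{-2},\qquad N_n=(z_n^{q-p}\tau_n)^{\frac1{p-1}}\tau_n^{\frac d2-1}\Theta_n^{-\frac d2}.
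\]
The quantities $N_n^{p-1}$, $z_n\tau_n$ and $\delta_n\Theta_n^{-2}r_n^{-\bar\alpha}$ are comparable to powers of $r_n$. As $\iota\to0$, their exponents tend to
\[
\alpha\bigl(2+(d-2)(p-1)\bigr)-d(q-p),\qquad2\alpha-d,\qquad\alpha-\bar\alpha.
\]
The first is negative because \eqref{eq:gap} fails, and the second is smaller than the first. We fix $\iota$ so small that all three quantities tend to infinity.

Let $T_n(x)=x-\frac12\nabla w_n(x)$ be the rescaled map. We will show that the bound
\begin{equation}\label{eq:contra}
|T_n(x)-T_n(x')|\leq\Theta_n|x-x'|\quad\text{for all }x,x'\in B_{R_n}\text{ with }|x-x'|\geq\delta_n\Theta_n^{-2}
\end{equation}
fails for all large $n$. In the original variables this is the theorem, with $\beta=\iota/(d+2)$. Suppose instead that \eqref{eq:contra} holds along a subsequence. By concavity,
\begin{equation}\label{eq:taylor}
\Xi_n(x+z,y)\geq\Xi_n(x,y)+\nabla_x\Xi_n(x,y)\cdot z-2\Theta_n|z|^2
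\end{equation}
whenever $x,x+z\in B_{R_n}$ and $|z|\geq\delta_n\Theta_n^{-2}$. The same holds in the second variable.

\step{2. Exceeding the level $1$ requires much mass} We claim that for $y\in B_{R_n-1}$ and $t\geq\tau_n$,
\begin{equation}\label{eq:wall}
\Xi_n(x,y)\geq1+t\qquad\Longrightarrow\qquad m_n^1(x)\gtrsim N_nt.
\end{equation}
Let $t\leq1$ and $\rho=\sqrt{t/(4\Theta_n)}\geq2\delta_n\Theta_n^{-2}$. By \eqref{eq:taylor}, $\Xi_n(x,y+z)\geq1+t/2$ on at least half of the annulus $\rho/2\leq|z|\leq\rho$. So \eqref{eq:steep} gives
\[
m_n^1(x)\gtrsim(z_n^{q-p}t)^{\frac1{p-1}}(t/\Theta_n)^{\frac d2}\geq N_nt.
\]
For $t=1$ this contradicts $m_n^1\leq m_n$. Hence $t\geq1$ does not occur, and \eqref{eq:wall} follows.

\step{3. Bounds on the potential} We begin with a rough global bound, compare \cite{WX} for quadratic regularisation. Suppose that $\bar w=\max_{\Omega_n}w_n\geq1$, attained at $\bar x$. If $x,y\in\Omega_n$ and $\Xi_n(x,y)>0$, then $|x-y|^2\leq3\bar w$. By \eqref{eq:rescaled}, $|\nabla w_n|\leq4\sqrt{\bar w}$ on $\Omega_n$. Hence $\Xi_n(\bar x,\cdot)\geq\bar w$ on $\Omega_n\cap B_{1/8}(\bar x)$, and $m_n\gtrsim F_n(\bar w)\geq\bar w$. Thus $w_n\leq C$ on $\Omega_n$, and there is $C_*\geq1$ such that $\Xi_n(x,y)\leq0$ for $x,y\in\Omega_n$ with $|x-y|\geq C_*$.

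Now let $|x|\leq R_n-2C_*$. Since $F_n^0$ is $2$-Lipschitz, \eqref{eq:mun} and \eqref{eq:rescaled} give
\begin{equation}\label{eq:m1}
m_n^1(x)=m_n-m_n^0(x)\lesssim\sup_{B_{C_*}(x)}|w_n|+\delta_n(1+|x|).
\end{equation}
Next suppose that $t\coloneqq-w_n(x)-\sup_{B_{C_*}(x)}(w_n)_+$ is positive. Then $\Xi_n(x,x+z)\leq1-t-|z|^2$ for $|z|<C_*$. By convexity, $F_n(s-t)\leq(1-t)_+F_n(s)$ for $s\leq1$. Hence $m_n\leq(1-t)_+(1+C\delta_n(1+|x|))m_n$, so $t\lesssim\delta_n(1+|x|)$. In all cases,
\begin{equation}\label{eq:lower}
w_n(x)\geq-\sup_{B_{C_*}(x)}(w_n)_+-C\delta_n(1+|x|).
\end{equation}
Let $S(R)=\sup_{B_R}(w_n)_+$. Combining \eqref{eq:wall} for $y=x$ with \eqref{eq:m1} and \eqref{eq:lower},
\[
S(R)\leq\tau_n+\frac C{N_n}\bigl(S(R+2C_*)+\delta_n(1+R)\bigr)\qquad\text{for }R\leq R_n-2C_*.
\]
Starting from $R\leq R_n/2$, we iterate this $\lfloor R_n/(8C_*)\rfloor$ times and then use $S\leq C$. Since $N_n\to\infty$, $\tau_n=o(\delta_n)$ and $R_n\sim r_n^{-\iota}$, we obtain $S(R)\leq o(\delta_n)(1+R)$. Together with \eqref{eq:lower}, this shows that $W_n\coloneqq w_n/\delta_n$ satisfies
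\begin{equation}\label{eq:Wn}
-C(1+|x|)\leq W_n(x)\leq o(1)(1+|x|)\qquad\text{on }B_{R_n/3}.
\end{equation}

\step{4. Passage to the limit} The function $F_n^0$ is $2$-Lipschitz, vanishes on $(-\infty,0]$ and has slope $1+o(1)$ on $[t_n,\infty)$. Moreover $\int(1-|z|^2)_+\dd z=c_d|B_1|$. Expanding $m_n^0$ with the help of \eqref{eq:mun} and \eqref{eq:Wn}, we find, locally uniformly,
\begin{equation}\label{eq:linearised}
\frac{m_n^1}{\delta_n}=\frac{m_n-m_n^0}{\delta_n}=|B_1|(G_n-W_n)+o(1),\qquad G_n\coloneqq-\mathcal KW_n-c_dx_1.
\end{equation}
Thus $W_n\leq\min(G_n,0)+o(1)$, and $W_n=G_n+o(1)$ where $m_n^1=0$. If $m_n^1(x)>0$, then $w_n(x)+w_n(y)>0$ for some $y\in B_{C_*}(x)$, so $W_n(x)=o(1)$ by \eqref{eq:Wn}. Altogether $W_n=\min(G_n,0)+o(1)$. The functions $G_n$ are locally bounded and locally equi-Lipschitz. Along a further subsequence, $W_n\to W$ and $G_n\to G$ locally uniformly, with $W,G$ as in Lemma \ref{lem:obstacle}.

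Let $x_*$ be the point from that lemma, and set $H_n(x)=\max_{|y-x|\leq C_*}\Xi_n(x,y)$. Fix a small $s>0$. At $x_*-se_1$ we have $G>0$, so $m_n^1>0$ by \eqref{eq:linearised}, and $H_n>1$. At $x_*+se_1$ we have $W<0$, so $H_n<1$ by \eqref{eq:Wn}. By continuity and a diagonal argument, there are $\hat x_n\to x_*$ and $\hat y_n$ with $|\hat y_n-\hat x_n|\leq C_*$ such that
\begin{equation}\label{eq:contact}
H_n(\hat x_n)=\Xi_n(\hat x_n,\hat y_n)=1.
\end{equation}
At $x=\hat x_n$ we may therefore replace $F_n$ by $F_n^0$ in \eqref{eq:rescaled}.

\step{5. The gradient at $\hat x_n$} For $c\in[0,t_n]$, the set $S_c=\{z\colon\Xi_n(\hat x_n,\hat x_n+z)>c\}$ is convex, bounded and contains $0$. Its radial function $\rho(\vartheta)$ solves $\rho^2=1-c+w_n(\hat x_n)+w_n(\hat x_n+\rho\vartheta)$. As $W(x_*)=0$,
\[
\rho(\vartheta)=\sqrt{1-c}+\frac{\delta_n}2W(x_*+\vartheta)+o(\delta_n),
\]
uniformly in $c$ and $\vartheta$. By \eqref{eq:mun} and \eqref{eq:gradG}, $\int_{S_c}\mu_n(\hat x_n+z)\dd z=|B_1|+o(1)$ and
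\begin{align*}
\int_{S_c}z\,\mu_n(\hat x_n+z)\dd z&=\frac{\delta_n}2\int_{\partial B_1}W(x_*+\vartheta)\,\vartheta\dd\vartheta+\frac{\delta_n|B_1|}{d+2}e_1+o(\delta_n)\\
&=-\frac{\delta_n}2|B_1|\nabla G(x_*)+o(\delta_n).
\end{align*}
Now $(F_n^0)'(t)=\int_0^{t_n}1_{\{t>c\}}F_n''(c)\dd c$ and $\nabla_x\Xi_n(x,x+z)=\nabla w_n(x)+2z$. The second identity in \eqref{eq:rescaled} therefore gives $\nabla w_n(\hat x_n)/\delta_n\to\nabla G(x_*)\neq0$.

Let $\hat z=\hat y_n-\hat x_n$ and $V=\nabla_x\Xi_n(\hat x_n,\hat y_n)=\nabla w_n(\hat x_n)+2\hat z$. By the definition of $\Xi_n$ and \eqref{eq:contact},
\[
\Xi_n(\hat y_n,\hat y_n)=2\Xi_n(\hat x_n,\hat y_n)-\Xi_n(\hat x_n,\hat x_n)+2|\hat z|^2\geq1+2|\hat z|^2.
\]
Concavity in the first variable gives $V\cdot\hat z\geq2|\hat z|^2$. Hence $|V|\geq|V-2\hat z|=|\nabla w_n(\hat x_n)|\geq c_*\delta_n$ for some $c_*>0$ independent of $n$.

\step{6. Conclusion} Set $s=c_*\delta_n/(4\Theta_n)$, $t=2\Theta_ns^2$ and $x'=\hat x_n+sV/|V|$. Then $s\geq\delta_n\Theta_n^{-2}$ and $t\geq\tau_n$. By \eqref{eq:taylor}, $\Xi_n(x',\hat y_n)\geq1+s|V|-t\geq1+t$. So \eqref{eq:wall} gives $m_n^1(x')\gtrsim N_nt$. On the other hand, the convexity and monotonicity of $F_n^0$, together with \eqref{eq:taylor} and \eqref{eq:rescaled}, give
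\begin{align*}
m_n^0(x')&\geq m_n^0(\hat x_n)+\int(F_n^0)'(\Xi_n(\hat x_n,y))\bigl(\nabla_x\Xi_n(\hat x_n,y)\cdot(x'-\hat x_n)-t\bigr)\dd\mu_n(y)\\
&\geq m_n-Ct.
\end{align*}
Thus $m_n^1(x')\leq Ct$, which contradicts $N_n\to\infty$. Hence \eqref{eq:contra} fails for all large $n$.
\end{proof}

\end{document}
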